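# A Short Proof of the Weak Convexity of the Gromov-Monge Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Monge gap (GMG) penalizes a map for distorting geometry more than its output distribution requires. Uscidda et al. showed that it is weakly convex for inner-product and squared-distance costs. Their argument analyzes the empirical gap through Kronecker products, then reaches general measures through statistical results on optimal transport. We give a direct proof for both settings: after a multiple of the squared norm is added, the gap is a supremum of nonnegative quadratic forms. The estimates use only the Cauchy-Schwarz and Bessel inequalities, and Birkhoff's theorem supplies the finite-sample improvement. We recover all four constants in the normalization used by the original proof. That normalization differs from the printed statement by factors of 2 and 8, and we show that these factors are necessary.

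## 1 Introduction

A map between two prescribed distributions usually cannot preserve all distances or all angles. The GMG, introduced by Uscidda et al. [1] and concurrently by Sotiropoulou and Alvarez-Melis [2], charges a map only for the distortion it could have avoided. It is modeled on the Monge gap [3], which is convex for the squared Euclidean cost. The GMG is not convex. The main theorem of [1] (Thm. 3.4) bounds its lack of convexity by explicit constants, for empirical and for general reference measures.

The proof in [1, App. B.5] has three stages. It first reduces the empirical Gromov-Wasserstein (GW) problem to permutations, using a linearization theorem of Séjourné et al. It then writes the empirical gap as a maximum of quadratic forms, whose eigenvalues it bounds through Kronecker products. Finally, it proves that the empirical gap is consistent and passes to the limit. This last stage relies on Mémoli's convergence theorem, a variational formula of Rioux et al., and convergence rates of Manole and Niles-Weed. The theorem reappears in Uscidda's thesis [4, Thm. 5.16], whose proof sketch also starts from permutations. We know of no other approach.

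In this work, we keep the idea from [1] of taking a supremum of quadratic forms, but index the forms by the couplings of the reference measure with itself. Peyré [5, §3.4] uses such self-couplings for the linear Monge gap. Freezing a coupling is also the standard route to semiconcavity of the squared Wasserstein distance [6, §7.3].

**Our Contribution**: an elementary proof of the whole theorem.

- (i) We derive both settings from one identity, Eq. (4). No sampling, limit, linearization theorem or Kronecker product is involved.
- (ii) We treat uncentered data. The squared-distance expansion in [1] omits the terms involving the means, and we show that its constant survives their inclusion.
- (iii) We determine the numerical factors with which the theorem holds.

## 2 Background: On Distortion and the Gromov-Monge Gap

**The Gap.** Let $r$ be a compactly supported probability measure on $\mathbb R^d$, and let $T:\mathbb R^d\to\mathbb R^k$ be a Borel map. Write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$. Given costs $c_{\mathcal X},c_{\mathcal Y}$, the distortion of a random pair $(X,Y)$ is

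$$\tfrac12\,\mathbb E\big[(c_{\mathcal X}(X,X')-c_{\mathcal Y}(Y,Y'))^2\big],\tag{1}$$

where $(X',Y')$ is an independent copy. Let $\mathrm{DST}_r(T)$ be the distortion of $(X,T(X))$ for $X\sim r$. Let $\mathrm{GW}(\mu,\nu)$ be the infimum of (1) over $\Pi(\mu,\nu)$.

**Definition 2.1** (Gromov-Monge gap [1]). $\mathrm{GMG}_r(T):=\mathrm{DST}_r(T)-\mathrm{GW}(r,T\sharp r)$.

We write $\mathrm{GMG}_r^{\langle\cdot,\cdot\rangle}$ when both costs are inner products, and $\mathrm{GMG}_r^2$ when both are squared Euclidean distances.

**Spaces of Maps.** We denote the Euclidean norm by $|\cdot|$, the Frobenius norm by $\|\cdot\|_F$, and the norm of $L_2(r)$ by $\|\cdot\|$. Definition 2.1 makes sense on $L_2(r)$ for inner products and on $L_4(r)$ for squared distances. Both spaces contain the maps into a compact set considered in [1]. Eq. (3) below extends $\mathrm{GMG}^2_r$ to a finite functional on all of $L_2(r)$, and our results hold for this extension.

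**Birkhoff's Theorem.** Every doubly stochastic matrix is a convex combination of permutation matrices [7]. Its use with concave quadratic matching objectives is standard; see Maron and Lipman [8] and Vayer [9].

## 3 Weak Convexity through Self-Couplings

We rewrite the gap in §3.1 and state the theorem in §3.2. The complete proofs are in Appendix A.

### 3.1 The Gap as a Supremum of Quadratic Forms

Let $m$ be the mean of $r$, and let $\bar T:=T-\int T\,\mathrm dr$. For $\pi\in\Pi(r,r)$ and $(X,Z)\sim\pi$, set

$$A_\pi(T):=\big\|\mathbb E[X\,T(Z)^\top]\big\|_F^2,\qquad B_\pi(T):=\tfrac12\,\mathbb E\big[|X-m|^2\,|T(Z)|^2\big].$$

Both are nonnegative quadratic forms in $T$, and both are convex in $\pi$. We write $\mathrm{id}$ for the coupling $Z=X$.

**Proposition 3.1.** *One has*

$$\mathrm{GMG}_r^{\langle\cdot,\cdot\rangle}(T)=\sup_{\pi\in\Pi(r,r)}A_\pi(T)-A_{\mathrm{id}}(T),\tag{2}$$

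$$\tfrac14\mathrm{GMG}_r^{2}(T)=\sup_{\pi\in\Pi(r,r)}(A_\pi+B_\pi)(\bar T)-(A_{\mathrm{id}}+B_{\mathrm{id}})(\bar T).\tag{3}$$

The underlying expansions of the GW objective are well known; see [10] and [11, Eq. (8)]. What matters here is that the index set does not depend on $T$.

### 3.2 The Weak Convexity Theorem

**Theorem 3.2.** *The functionals*

$$\mathrm{GMG}_r^{\langle\cdot,\cdot\rangle}+\gamma_{\mathrm{inner}}\|\cdot\|^2\qquad\text{and}\qquad\tfrac14\mathrm{GMG}_r^2+\gamma_2\|\cdot\|^2$$

*are convex on $L_2(r)$, with the following constants.*

- ***Finite sample.*** *If $r=\frac1n\sum_{i=1}^n\delta_{x_i}$ and $\mathbf X\in\mathbb R^{n\times d}$ has rows $x_i$,*
$$\gamma_{\mathrm{inner}}=\lambda_{\max}(\tfrac1n\mathbf X\mathbf X^\top)-\lambda_{\min}(\tfrac1n\mathbf X\mathbf X^\top),\qquad\gamma_2=\gamma_{\mathrm{inner}}+\max_i|x_i|^2.$$
- ***Asymptotic.*** *For any compactly supported $r$,*
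$$\gamma_{\mathrm{inner}}=\lambda_{\max}(\mathbb E_{X\sim r}[XX^\top]),\qquad\gamma_2=\gamma_{\mathrm{inner}}+\max_{x\in\mathrm{Spt}(r)}|x|^2.$$

These are the four constants of [1, Thm. 3.4]. Three comments explain their normalization.

- First, [1] defines $\gamma$-weak convexity of $F$ in two ways: as convexity of $F+\frac\gamma2\|\cdot\|^2$ in the main text, and of $F+\gamma\|\cdot\|^2$ in the appendix. The proof there concludes with the second, which we follow.
- Second, the squared-distance expansion in that proof has the coefficients of $\frac14\mathrm{GMG}^2_r$, which is the gap for the costs $\frac12|\cdot-\cdot|^2$. We display this factor.
- Third, under the main-text conventions of [1], Theorem 3.2 says that the gaps are $2\gamma_{\mathrm{inner}}$- and $8\gamma_2$-weakly convex. The statement is false with any smaller factors, including the printed factor 1, as we now show.

## 4 Sharpness: Two Illustrative Examples

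We show that neither constant in Theorem 3.2 can be multiplied by a universal $c\in[0,1)$. Both examples have $d=k=1<n$, so the finite-sample and asymptotic constants agree. By the finite-sample step of Appendix A.2, it suffices to optimize over permutations. Throughout, $s\in[-1,1]$.

**Inner Products.** Take $r=\frac12(\delta_1+\delta_0)$, so that $\gamma_{\mathrm{inner}}=\frac12$. Let $T_s(1)=s$ and $T_s(0)=1$. The identity gives $A_\pi(T_s)=s^2/4$, and the swap gives $1/4$. Hence

$$\mathrm{GMG}_r^{\langle\cdot,\cdot\rangle}(T_s)+c\gamma_{\mathrm{inner}}\|T_s\|^2=\tfrac14(1-s^2)+\tfrac c4(1+s^2),$$

which is strictly concave in $s$.

**Squared Distances.** Take $x_1=1$ and distinct points $x_2,\dots,x_n\in[-1,-1+\frac1n]$, so that $\gamma_2\le2$. Let $T_s$ equal $s$ at $x_1$, $1$ at $x_2$, and $0$ elsewhere. If a permutation places the values $s$ and $1$ at $x_i$ and $x_j$, then, uniformly in $i,j,s$,

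$$\tfrac n4\,\mathbb E\big[|X-X'|^2|Y-Y'|^2\big]=\tfrac12s^2(x_i+1)^2+\tfrac12(x_j+1)^2+O(1/n).$$

Up to $O(1/n)$, this is $2s^2$ at the identity and $2$ at its maximum. Therefore

$$\tfrac n4\mathrm{GMG}_r^2(T_s)=2(1-s^2)+O(1/n),\qquad n\|T_s\|^2=1+s^2.$$

Midpoint convexity of $\frac14\mathrm{GMG}_r^2+c\gamma_2\|\cdot\|^2$ at $s=-1,0,1$ would require $c\gamma_2\ge2-O(1/n)$. This fails for large $n$.

## 5 Conclusion

For both costs, the GMG is a convex functional minus one bounded quadratic form, that of the identity coupling. An upper bound on this form gives the asymptotic constants. For empirical measures, the smallest eigenvalue of the Gram matrix bounds the curvature of the convex part from below, which gives the finite-sample constants.

## Appendix A: Proofs

For $X\sim r$, we write $\Lambda:=\lambda_{\max}(\mathbb E[XX^\top])$ and $R:=\max_{x\in\mathrm{Spt}(r)}|x|$.

### A.1 Proof of Prop. 3.1

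The couplings of $r$ and $T\sharp r$ are exactly the laws of $(X,T(Z))$ with $X\sim r$ and $Z\sim r$. Indeed, given such a coupling $(X,Y)$, draw $Z$ from the conditional law of $r$ given $T=Y$. Then $Z\sim r$ and $T(Z)=Y$ almost surely. The converse is immediate.

Expand the square in (1). The two squared terms depend only on the marginals, so they cancel in the gap. Thus

$$\mathrm{GMG}_r(T)=\sup_{\pi\in\Pi(r,r)}C_\pi-C_{\mathrm{id}},\qquad C_\pi:=\mathbb E\big[c_{\mathcal X}(X,X')\,c_{\mathcal Y}(T(Z),T(Z'))\big],$$

where $(X,Z)$ and $(X',Z')$ are independent with law $\pi$. For inner products, independence gives $C_\pi=A_\pi(T)$, which proves (2).

For squared distances, put $U=X-m$ and $V=\bar T(Z)$. Both are centered, so terms such as $\mathbb E[|U|^2\langle V,V'\rangle]$ vanish, and

$$C_\pi=\mathbb E\big[|U-U'|^2|V-V'|^2\big]=4\big\|\mathbb E[UV^\top]\big\|_F^2+2\,\mathbb E\big[|U|^2|V|^2\big]+2\,\mathbb E|U|^2\,\mathbb E|V|^2.$$

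Since $\mathbb E[UV^\top]=\mathbb E[XV^\top]$, the first two terms sum to $4(A_\pi+B_\pi)(\bar T)$. The third does not depend on $\pi$. This proves (3). ∎

### A.2 Proof of Thm. 3.2

We first bound the forms of the identity coupling.

**Lemma A.1.** *One has $A_{\mathrm{id}}(T)\le\Lambda\|T\|^2$. If $\int T\,\mathrm dr=0$, then also $(A_{\mathrm{id}}+B_{\mathrm{id}})(T)\le(\Lambda+R^2)\|T\|^2$.*

*Proof.* All the forms are sums over the coordinates of $T$. We may therefore assume that $Y=T(X)$ is scalar, with $\mathbb EY^2=1$. Put $v=\mathbb E[XY]$. For every unit vector $u$, Cauchy-Schwarz gives $\langle u,v\rangle^2\le\mathbb E\langle u,X\rangle^2\le\Lambda$. Hence $A_{\mathrm{id}}(T)=|v|^2\le\Lambda$.

Now let $\mathbb EY=0$. If $m=0$, then $B_{\mathrm{id}}(T)\le R^2/2$ and we are done. Otherwise, choose orthonormal coordinates in which $m=(a,0,\dots,0)$ with $a>0$. Write $X=(\xi,X_\perp)$ and $v=(v_1,v_\perp)$, and set

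$$p:=\mathbb E[R-\xi]=R-a,\qquad q:=\mathbb E[(R+\xi)Y^2]\ge0.$$

From $|X-m|^2\le R^2+a^2-2a\xi$ we get

$$B_{\mathrm{id}}(T)\le\tfrac12(R^2+a^2)-a(q-R)=R^2+a^2-(\tfrac12p^2+aq).$$

If $q\ge a$, then $B_{\mathrm{id}}(T)\le R^2$ and we are done. If $q<a$, then

$$\tfrac12p^2+aq\ \ge\ \tfrac12(p^2+q^2)\ \ge\ pq\ \ge\ |v_\perp|^2,$$

where the last step is Cauchy-Schwarz together with $|X_\perp|^2\le(R-\xi)(R+\xi)$. Therefore

$$(A_{\mathrm{id}}+B_{\mathrm{id}})(T)\le R^2+a^2+v_1^2\le R^2+\mathbb E\xi^2\le R^2+\Lambda,$$

by Bessel's inequality for $\xi$ and the orthonormal pair $1,Y$. ∎

*Proof of Thm. 3.2.* We treat both costs together.

- For inner products, let $Q_\pi=A_\pi$ and $L=\Lambda$, and work on $L_2(r)$.
- For squared distances, let $Q_\pi=A_\pi+B_\pi$ and $L=\Lambda+R^2$, and work on the subspace of centered maps. This suffices because the gap depends only on $\bar T$, which is linear in $T$, while $\|T\|^2=\|\bar T\|^2+|\int T\,\mathrm dr|^2$ and the last term is convex.

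Let $G$ be the left side of (2) or (3), respectively. For any real $\lambda$, Proposition 3.1 gives

$$G(T)+(L-\lambda)\|T\|^2=\sup_{\pi\in\Pi(r,r)}\Big[Q_\pi(T)-\lambda\|T\|^2\Big]+\Big[L\|T\|^2-Q_{\mathrm{id}}(T)\Big].\tag{4}$$

Each bracket is a quadratic form in $T$, and the second is nonnegative by Lemma A.1. Nonnegative quadratic forms are convex, and sums and suprema preserve convexity. So it is enough to write the supremum using only nonnegative forms.

**Finite sample.** Take $\lambda=\lambda_{\min}(\frac1n\mathbf X\mathbf X^\top)$. Since $\Lambda=\lambda_{\max}(\frac1n\mathbf X^\top\mathbf X)=\lambda_{\max}(\frac1n\mathbf X\mathbf X^\top)$, the number $L-\lambda$ is the stated constant.

Every $\pi\in\Pi(r,r)$ equals $\frac1n\sum_{i,j}P_{ij}\delta_{(x_i,x_j)}$ for a doubly stochastic $P$ (share the mass equally among repeated points). By Birkhoff's theorem and the convexity of $\pi\mapsto Q_\pi(T)$, the supremum can be restricted to the couplings $\pi_\sigma=\frac1n\sum_i\delta_{(x_i,x_{\sigma(i)})}$, with $\sigma$ a permutation. If $\mathbf T_\sigma$ is the matrix with rows $T(x_{\sigma(i)})$, then

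$$Q_{\pi_\sigma}(T)\ \ge\ A_{\pi_\sigma}(T)=\tfrac1{n^2}\|\mathbf X^\top\mathbf T_\sigma\|_F^2\ \ge\ \tfrac\lambda n\|\mathbf T_\sigma\|_F^2=\lambda\|T\|^2,$$

as required.

**Asymptotic.** Take $\lambda=0$. Then $L$ is the stated constant, and every $Q_\pi$ is nonnegative by definition. ∎
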